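# Monotonicity makes decision tree algorithms quadratically more noise tolerant

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Lange, Malik, and Tan showed that impurity-based decision tree algorithms boost a weak advantage $\gamma$ to error $\varepsilon$ under nasty noise of rate about $\varepsilon\gamma$, and no higher. Their lower bound plants exponentially unlikely examples. We ask whether the adversary needs such outliers.

For monotone targets under product distributions, it does. The unmodified algorithms tolerate adversarial label noise of rate $\tilde\Omega(\varepsilon\sqrt\gamma)$, and we determine, up to logarithmic factors, how this rate falls to $\varepsilon\gamma$ as the corrupted examples become more atypical. For general targets it does not: label noise of rate $O(\varepsilon\gamma)$ suffices, even under the uniform distribution.

We also give a simple variant that tolerates unrestricted nasty noise of rate $\tilde\Omega(\varepsilon\sqrt\gamma)$ on monotone targets under any unknown product distribution. No efficient statistical query algorithm improves the exponent $1/2$.

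## 1 Introduction

ID3, CART, and their relatives grow a decision tree by repeatedly making the split that most reduces an impurity function. They judge one feature at a time, so an adversary who wants to mislead them must hide the correlation between the label and every useful feature at once. Their noise tolerance is the cost of doing so.

**Prior work on noise tolerance.** Kearns and Mansour (1996) analyzed these algorithms as boosting algorithms. Blanc, Lange, Malik, and Tan (2022), henceforth BLMT, extended the analysis to nasty noise (Bshouty et al., 2002), in which an $\eta$ fraction of the examples is replaced arbitrarily. If every node admits a split of advantage $\gamma$ on the clean distribution, then error $\varepsilon$ is reached whenever $\eta\le O(\varepsilon\gamma)$.

BLMT also proved a nearly matching lower bound, for a monotone target under the uniform distribution. Their adversary inserts examples on which all $\tilde\Theta(1/\gamma)$ relevant features are equal, a pattern that essentially never occurs in clean data. Mislabeling and selective deletion create no such examples. This suggests the following question.

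> *How much noise do impurity-based algorithms tolerate when the corrupted examples have to resemble clean ones?*

For label noise, the known bounds are $\gamma$ from BLMT and roughly $\sqrt\gamma$ from the construction of Dachman-Soled et al. (2015). We show that the first is tight in general and the second is tight for monotone targets.

### 1.1 Our contributions

Call $\hat D$ an *$(\eta,b)$-corruption* of a distribution $D$ over labeled examples if
$$d_{\rm TV}(D,\hat D)\le\eta\qquad\text{and}\qquad {\rm KL}(\hat D_X\,\|\,D_X)\le\eta b,$$
where $D_X$ and $\hat D_X$ are the feature marginals. The parameter $b$ measures how atypical the average corrupted example is. Label noise has $b=0$, deletions have $b=O(1)$, the adversary of BLMT has $b=\tilde O(1/\gamma)$, and nasty noise allows $b=\infty$.

A *monotone instance* is a product distribution over features, labeled by a monotone function.

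**Theorem 1.1** (Higher noise tolerance on monotone instances; see Theorem 3.3 for formal version). *Let $D$ be a monotone instance satisfying the $\gamma$-weak learning assumption, and let $b\le1/\gamma$. Given an $(\eta,b)$-corruption of $D$, impurity-based algorithms reach error $\varepsilon$ at size $\exp(O(1/\gamma^4\varepsilon^2))$ for all $\eta$ up to*
$$\tilde\Omega\Big(\varepsilon\sqrt{\gamma/(1+b)}\Big).$$

The size bound is independent of the dimension, though larger than the $\exp(O(1/\gamma^2\varepsilon^2))$ of BLMT.

The main step shows that for monotone functions the weak learning assumption strengthens itself. It promises only one feature of influence $\gamma\,{\rm Var}[f]$ in each restriction. We prove that this forces the vector of influences to have Euclidean norm $\Omega(\sqrt\gamma\,{\rm Var}[f])$.

**Optimality of Theorem 1.1.** The whole tradeoff is tight up to logarithmic factors. For label noise, no efficient statistical query (SQ) algorithm does substantially better.

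**Theorem 1.2** (Near-matching lower bounds; see Theorems 4.2 and B.1 for formal versions). *For every $b\le1/\gamma$, Theorem 1.1 fails at some rate $\tilde O(\varepsilon\sqrt{\gamma/(1+b)})$, even for trees of size $2^{\Omega(d)}$ over uniform $d$-bit features. For constant $\varepsilon$, label noise of rate $\tilde O(\sqrt\gamma)$ defeats every SQ algorithm whose complexity is a fixed polynomial in $d$ times any function of $\gamma$.*

Without monotonicity, the improvement disappears.

**Theorem 1.3** (Label noise is as harmful as nasty noise in general; see Theorem 4.4 for formal version). *There is a target satisfying the $\gamma$-weak learning assumption under the uniform distribution on $\{\pm1\}^d$ for which label noise of rate $O(\varepsilon\gamma)$ keeps impurity-based algorithms at error at least $\varepsilon$ up to size $2^{\Omega(d)}$.*

**Improving on the state of the art for nasty noise.** Theorem 1.1 shows that on monotone instances the $\varepsilon\gamma$ barrier is due to outliers. Harmful outliers make independent features appear correlated, and a tree can isolate them by splitting on those features.

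**Theorem 1.4** (A variant that tolerates more nasty noise; see Theorem 5.1 for formal version). *Consider the top-down algorithm that splits each leaf on its purest test and also on its most correlated pair of tests. On monotone instances satisfying the $\gamma$-weak learning assumption, it tolerates nasty noise of rate $\tilde\Omega(\varepsilon\sqrt\gamma)$ and reaches error $\varepsilon$ at size $\exp({\rm poly}(1/\gamma)/\varepsilon^2)$.*

The algorithm does not need to know the product distribution. The hard instance of BLMT is monotone, so this also answers their closing question of whether a modified algorithm can evade their lower bound.

**Theorem 1.5** (Monotone decision trees; see Theorem 6.1 for formal version). *Under the uniform distribution, monotone size-$s$ decision trees can be learned to error $\varepsilon$ at noise rate $\tilde\Omega(\varepsilon/\sqrt{\log s})$. This takes ${\rm poly}(d)\cdot s^{O((\log s)/\varepsilon^2)}$ time with label noise and ${\rm poly}(d)\cdot s^{O((\log s)^2/\varepsilon^2)}$ time with nasty noise.*

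To our knowledge, the best previous rate with polynomial dependence on $d$ was the $O(\varepsilon/\log s)$ of BLMT, in both noise models. Appendix A covers other related work and the origins of our techniques.

## 2 Preliminaries

**Notation.** Each of the $d\ge2$ features ranges over a finite subset of $\mathbb R$. Our error and size bounds do not depend on these sets. Labels lie in $\{0,1\}$, and we take $\gamma\le1$ and $0<\eta\le1/2$.

A *test* is a function $\mathbb 1[x_i\ge\theta]$ or its negation. A *box* is a conjunction of tests, and we identify the nodes of a tree with boxes. For a box $\ell$, we write $w(\ell),\hat w(\ell)$ for its probabilities under $D,\hat D$, and $D_\ell,\hat D_\ell$ for the conditional distributions. Given a tree, $\mathbb E_\ell$ averages over its leaves with weights $\hat w(\ell)$.

For a distribution $Q$ over labeled examples, let ${\rm error}_Q[T]=\Pr_Q[T(x)\ne y]$. The error of the majority label is
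$${\rm err}(Q)=\min_c\Pr_Q[y\ne c]\le2\,{\rm Var}_Q[y].$$
We use the standard bound, for distributions $p,p'$ on a finite set,
$$\sum_c\sqrt{p(c)p'(c)}\le1-\tfrac12\,d_{\rm TV}(p,p')^2.\tag{1}$$

### 2.1 Impurity-based algorithms and weak learning

An *impurity function* is a continuous $G:[0,1]\to[0,1]$ with $G''\le-\kappa$ on $(0,1)$, for a constant $\kappa>0$. Gini impurity and binary entropy qualify. The *purity gain* of a nonconstant test $h$ satisfies
$$\Delta_Q(h):=G(\mathbb E_Q[y])-\mathbb E_Q\big[G(\mathbb E_Q[y\mid h])\big]\ \ge\ \frac\kappa2\cdot\frac{{\rm Cov}_Q[y,h]^2}{{\rm Var}_Q[h]}\ \ge\ 2\kappa\,{\rm Cov}_Q[y,h]^2.\tag{2}$$

The algorithm TopDownDT$(t)$ starts from a single leaf. It repeatedly makes the nontrivial split maximizing $\hat w(\ell)\Delta_{\hat D_\ell}(h)$, until there are $t$ leaves or no such split remains. It then labels each leaf by its majority under $\hat D$. With these labels, ${\rm error}_{\hat D}[T]=\mathbb E_\ell[{\rm err}(\hat D_\ell)]$, and further splits never increase this quantity.

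**Definition 2.1** (BLMT). $D$ satisfies the *$\gamma$-weak learning assumption* if every box $\ell$ with $w(\ell)>0$ has a test $h$ with $|{\rm Cov}_{D_\ell}[y,h]|\ge\gamma\,{\rm Var}_{D_\ell}[y]$.

As in BLMT, our formal statements give the algorithms exact expectations under $\hat D$. Appendix D of their paper describes the passage from this model to corrupted samples.

### 2.2 Influences

Fix a product distribution, and let $x^{(i)}$ be $x$ with $x_i$ replaced by an independent copy $x_i'$. Define
$${\rm Inf}_i(f)=\tfrac12\Pr[f(x)\ne f(x^{(i)})],\qquad \sigma_i(x)=\mathbb E_{x_i'}[{\rm sign}(x_i-x_i')].$$
The score $\sigma_i$ is a nondecreasing function of $x_i$, has mean zero, and takes values in $[-1,1]$. Hence, up to an additive constant, **$\sigma_i$ is a nonnegative combination of tests on feature $i$ with total weight at most 2.**

For any $\phi$ depending only on $x_i$,
$${\rm Cov}[f,\phi]=\tfrac12\mathbb E\big[(f(x)-f(x^{(i)}))(\phi(x)-\phi(x^{(i)}))\big].$$
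So ${\rm Inf}_i(f)\ge|{\rm Cov}[f,h]|$ for every test $h$ on feature $i$. If $f$ is monotone, exchanging $x_i$ and $x_i'$ gives
$${\rm Inf}_i(f)=\tfrac12\mathbb E\big[(f(x)-f(x^{(i)}))\,{\rm sign}(x_i-x_i')\big]={\rm Cov}[f,\sigma_i].\tag{3}$$
For a $\pm1$ feature, the right side is ${\rm Cov}[f,\mathbb 1[x_i=1]]$.

**Fact 2.2** (OSSS inequality; O'Donnell et al., 2005). *Under a product distribution, let $\delta_i$ be the probability that a decision tree tests feature $i$ at least once. Then every $\{0,1\}$-valued $f$ satisfies*
$${\rm Var}\big[\mathbb E[f\mid{\rm leaf}]\big]\le\sum_i\delta_i\,{\rm Inf}_i(f).$$

Inequality (6) of that paper states that $|{\rm Cov}[F,f]|\le\sum_i\delta_i\,\mathbb E|f(x)-f(x^{(i)})|$ for any $[-1,1]$-valued $F$ computed by the tree. Fact 2.2 is the case $F=2\,\mathbb E[f\mid{\rm leaf}]-1$.

### 2.3 Noise at the leaves

If $d_{\rm TV}(D,\hat D)\le\eta$ and $\hat D_X\le M\cdot D_X$ pointwise, then $\hat D$ is an $(\eta,1+\ln M)$-corruption. This follows from $r\ln r\le(r-1)(1+\ln M)$ for $1\le r\le M$, and it covers deletions and bounded covariate shift.

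For a leaf with $\hat w(\ell)>0$, let $\eta_\ell=d_{\rm TV}(D_\ell,\hat D_\ell)$, with $\eta_\ell=1$ if $w(\ell)=0$. Let ${\rm KL}_\ell={\rm KL}((\hat D_\ell)_X\|(D_\ell)_X)$. Every tree satisfies
$$\mathbb E_\ell[\eta_\ell]\le2\eta,\qquad\mathbb E_\ell[{\rm KL}_\ell]\le\eta b.\tag{4}$$
The second bound is the chain rule. For the first, let $m_\ell$ be the mass of $|D-\hat D|$ on $\ell$. Then $2\hat w(\ell)\eta_\ell\le m_\ell+|w(\ell)-\hat w(\ell)|\le2m_\ell$, and $\sum_\ell m_\ell\le2\eta$.

## 3 Proof of Theorem 1.1: Higher noise tolerance on monotone instances

We will replace the single weak hypothesis at a leaf by a combination of many features.

**Definition 3.1** (Spread instances). A monotone instance with target $f$ is *$(\gamma,K)$-spread* if for every box $\ell$ with $w(\ell)>0$ there is an $a\in[0,\infty)^d$ such that, under $D_\ell$,
$$\sum_ia_i\,{\rm Inf}_i(f)\ge\tfrac12{\rm Var}[f],\qquad\|a\|_2\le1/\sqrt\gamma,\qquad\|a\|_1\le K.$$

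Definition 2.1 directly supplies a vector meeting the first condition with $\|a\|_2\le1/\gamma$. Our key lemma improves this quadratically.

**Lemma 3.2** (Weak learning implies spread). *A monotone instance satisfying the $\gamma$-weak learning assumption is $(\gamma,3/\gamma^2)$-spread.*

*Proof.* Conditioning on a box preserves the hypotheses, so it suffices to treat the whole space. Let $V={\rm Var}[f]$. If $V=0$, take $a=0$.

Otherwise, build an auxiliary tree on the clean distribution. Write $V_v$ for the variance of $f$ at a node $v$. If $V_v\le V/2$, make $v$ a leaf. If not, split $v$ on a test $h_v$ with $|{\rm Cov}_{D_v}[f,h_v]|\ge\gamma V_v$. Each split is nontrivial, so the tree is finite. Let $\delta_i$ be the probability that it tests feature $i$, and put $\Sigma=\sum_i\delta_i{\rm Inf}_i(f)$.

*The tree is shallow on average.* At an internal node $v$, let $p_0,p_1$ be the laws of $h_v$ given $f=0$ and given $f=1$. Then $d_{\rm TV}(p_0,p_1)=|{\rm Cov}_{D_v}[f,h_v]|/V_v\ge\gamma$. By (1), a random child $v'$ satisfies
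$$\mathbb E\sqrt{V_{v'}}=\sqrt{V_v}\sum_c\sqrt{p_0(c)p_1(c)}\le\sqrt{V_v}-\frac{\gamma^2}2\sqrt{V/2}.$$
Multiplying by $w(v)$ and summing over internal nodes, the square roots telescope. This gives
$$\|\delta\|_1\le\sum_{v\text{ internal}}w(v)\le\frac{2\sqrt2}{\gamma^2}.$$

*The tree explains half the variance.* Every leaf has variance at most $V/2$, so Fact 2.2 gives $\Sigma\ge V/2$.

*Frequently tested features are influential at the root.* Let $U_i$ be the set of nodes that test feature $i$ and have no ancestor that does. These are disjoint boxes of total probability $\delta_i$, and resampling $x_i$ does not affect membership in them. Under $D_v$ for $v\in U_i$, the influence of feature $i$ is at least $|{\rm Cov}_{D_v}[f,h_v]|\ge\gamma V/2$. Therefore
$${\rm Inf}_i(f)\ge\delta_i\gamma V/2,\qquad\text{and so}\qquad\Sigma\ge\gamma\|\delta\|_2^2\,V/2.$$

The geometric mean of the two bounds on $\Sigma$ is $\sqrt\gamma\|\delta\|_2V/2$. Hence $a=\delta/\max\{1,\sqrt\gamma\|\delta\|_2\}$ meets all three conditions. ∎

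By Cauchy–Schwarz, the lemma yields the inequality announced in the introduction:
$$\sum_i{\rm Inf}_i(f)^2\ge\frac\gamma4\,{\rm Var}[f]^2.$$

**Theorem 3.3** (Formal version of Theorem 1.1). *Let $D$ be a $(\gamma,K)$-spread monotone instance; under the $\gamma$-weak learning assumption one may take $K=3/\gamma^2$. Let $\hat D$ be an $(\eta,b)$-corruption of $D$. If $\ln t\ge32K^2/(\kappa\varepsilon^2)$, the tree $T$ built by TopDownDT$(t)$ on $\hat D$ satisfies*
$${\rm error}_D[T]\le\varepsilon+39\,\eta\sqrt{\frac{b+2\ln(1/\eta)}\gamma}.$$

We first prove two lemmas about a single box $\ell$ with $w(\ell),\hat w(\ell)>0$. Write $P=D_\ell$ and $Q=\hat D_\ell$. Take $a$ from Definition 3.1, define the scores $\sigma_i$ with respect to $P$, and set
$$L=\sum_ia_i\sigma_i,\qquad\alpha_\ell=\max_h|{\rm Cov}_Q[y,h]|,\qquad\Gamma_\ell=\int|L|\,d|P-Q|.$$
Here $\alpha_\ell$ is the signal visible to the algorithm, and $\Gamma_\ell$ bounds how much the adversary can hide. The scores are independent under $P$, so by Hoeffding's lemma $Z=\sqrt\gamma\,L$ satisfies
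$$\mathbb E_P[e^{\lambda Z}]\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.\tag{5}$$

**Lemma 3.4** (Error at a leaf). *For any corruption, ${\rm err}(Q)\le8K\alpha_\ell+4\Gamma_\ell+\eta_\ell$.*

*Proof.* Let $\mu=\mathbb E_Q[y]$. Using (3), then $\mathbb E_P[L]=0$, and then $|y-\mu|\le1$,
$$\tfrac12{\rm Var}_P[y]\le{\rm Cov}_P[y,L]=\mathbb E_P[(y-\mu)L]\le{\rm Cov}_Q[y,L]+\Gamma_\ell.$$
Up to a constant, $L$ is a combination of tests with total weight at most $2K$. So ${\rm Cov}_Q[y,L]\le2K\alpha_\ell$. Finally, ${\rm err}(Q)\le{\rm err}(P)+\eta_\ell\le2{\rm Var}_P[y]+\eta_\ell$. ∎

**Lemma 3.5** (Typical examples hide little). *For every $B>0$,*
$$\sqrt\gamma\,\Gamma_\ell\le2B\eta_\ell+\frac{{\rm KL}_\ell+4e^{-B^2/2}}B.$$

*Proof.* Let $W=B\max\{|Z|-B,0\}$. By (5),
$$\mathbb E_P[e^W]\le1+e^{-B^2}\,\mathbb E_P[e^{BZ}+e^{-BZ}]\le1+2e^{-B^2/2}.$$
In particular $\mathbb E_P[W]\le2e^{-B^2/2}$. Since $W$ depends only on the features, the Donsker–Varadhan inequality gives
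$$\mathbb E_Q[W]\le{\rm KL}_\ell+\ln\mathbb E_P[e^W]\le{\rm KL}_\ell+2e^{-B^2/2}.$$
Now integrate $|Z|\le B+W/B$ against $|P-Q|$. This measure has mass $2\eta_\ell$ and is at most $P+Q$. ∎

*Proof of Theorem 3.3.* We may assume $b<\infty$, so $\hat w(\ell)>0$ implies $w(\ell)>0$. Let $B=\sqrt{b+2\ln(1/\eta)}\ge1$. For any tree, Lemma 3.5 and (4) give
$$\sqrt\gamma\,\mathbb E_\ell[\Gamma_\ell]\le4B\eta+\frac{\eta b+4\eta}B\le9B\eta.$$
By Lemma 3.4, the error of that tree on $\hat D$ is at most
$$8K\,\mathbb E_\ell[\alpha_\ell]+36B\eta/\sqrt\gamma+2\eta.\tag{6}$$

When the current tree has $j$ leaves, (2) shows that the best split lowers the impurity $\mathbb E_\ell[G(\mathbb E_{\hat D_\ell}[y])]$ by at least $2\kappa\,\mathbb E_\ell[\alpha_\ell^2]/j$. The impurity lies in $[0,1]$, and $\sum_{j<t}1/j\ge\ln t$. So some tree during the run has
$$\mathbb E_\ell[\alpha_\ell]\le(2\kappa\ln t)^{-1/2}\le\varepsilon/(8K).$$
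This also holds if the algorithm stops early, since then every $\alpha_\ell$ is zero.

Apply (6) to this tree. Later splits do not increase its error on $\hat D$, and passing from $\hat D$ to $D$ adds at most $\eta$. ∎

## 4 Proofs of Theorems 1.2 and 1.3: Optimality of the rate and necessity of monotonicity

In this section the clean features are uniform bits in $\{\pm1\}$. Call a corruption *blinding* if, under it, each individual feature is unbiased and independent of the label.

**Proof sketch.** Following BLMT, we find a blinding corruption of a function on few features and then add irrelevant features. For Theorem 1.2 the function is Tribes. For Theorem 1.3 we need a function that violates the conclusion of Lemma 3.2. It has very few useful features at any moment, but fixing them always exposes new ones.

**Lemma 4.1** (Padding). *Let $\gamma\le1/2$ and $\varepsilon\le1/4$. Suppose $g:\{\pm1\}^k\to\{0,1\}$ satisfies the $\gamma$-weak learning assumption, takes each value with probability at least $1/4$, and has a blinding $(q,b)$-corruption with $0<q\le1$.*

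*Then for all $d\ge k+\log_2(1/\varepsilon)$ there is a target $f$ on $\{\pm1\}^d$ satisfying the $\gamma$-weak learning assumption, monotone if $g$ is, with the following property. On some $(16\varepsilon q,b)$-corruption, TopDownDT$(t)$ has error at least $\varepsilon$ with respect to $f$ for all $t\le\varepsilon2^{d-k}$, whatever the impurity function and tie-breaking rule.*

*Proof.* Choose $p=2^{-j}\in[4\varepsilon,8\varepsilon)$. Divide the features into blocks $u,x,z$ of lengths $j$, $k$, and $d'=d-j-k$. Let $f=\mathbb 1[u=\mathbf 1]\cdot g(x)$.

Consider a subcube on which $f$ is nonconstant. If some $u_i$ is free, then ${\rm Cov}[f,\mathbb 1[u_i=1]]=\mathbb E[f]/2\ge\gamma{\rm Var}[f]$. Otherwise $f$ is a restriction of $g$. So the weak learning assumption holds.

We corrupt in two steps. First, when $u=\mathbf 1$, draw $(x,y)$ from the blinding corruption. Second, independently with probability $pq$, replace the label by $\mathbb 1[z_I=1]$ for a uniform index $I$. The total variation distance is at most $2pq\le16\varepsilon q$, and the divergence of the feature marginal is at most $pqb$.

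Each $x_i$ is now independent of $(u,z,y)$. At a leaf whose path has not tested $x$, every $x_i$ therefore has gain zero, while every untested $z_i$ has positive gain. A tree with fewer than $2^{d'}$ leaves has a leaf with an untested $z_i$. So the algorithm never tests $x$ when $t\le2^{d'}$, and $2^{d'}\ge\varepsilon2^{d-k}$. Any hypothesis that ignores $x$ has error at least $p/4\ge\varepsilon$. ∎

### 4.1 Monotone targets

**Theorem 4.2** (Formal version of the first part of Theorem 1.2). *For all small enough $\gamma$, all $\varepsilon\le1/4$, and all $0\le b\le1/\gamma$, the conclusion of Lemma 4.1 holds for a monotone target with $k=O(\log(1/\gamma)/\gamma)$ and an $(\eta,b)$-corruption, where*
$$\eta=O\Big(\varepsilon\sqrt{\gamma\log(1/\gamma)/(1+b)}\Big).$$

*Proof.* Let $m=2^\omega$ be the largest power of two with $2m\le1/\gamma$. Let $g$ be Tribes, the OR of $m$ disjoint ANDs of width $\omega$, so that $k=m\omega$. Then $\Pr[g=0]=(1-1/m)^m\in[1/4,1/2]$. The value $c=\mathbb E[x_ig]$ is the same for all $i$, and $0<c\le1/m$.

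Every restriction of $g$ can be evaluated with at most $2m$ tests in expectation, by reading each AND until it fails. By Fact 2.2 and (3), $g$ satisfies the $\gamma$-weak learning assumption.

Define a distribution $N$ as follows.

- If $b<1$, let $x$ be uniform and $y=\mathbb 1[\sum_ix_i<0]$. Then $\mathbb E_N[x_iy]=-\Theta(1/\sqrt k)$.
- If $b\ge1$, let $y$ be uniform. Given $y$, let the $x_i$ be independent with mean $(1-2y)\sqrt{b/k}$. This is valid because $b\le1/\gamma\le k$. Then $\mathbb E_N[x_iy]=-\frac12\sqrt{b/k}$.

In both cases every feature is unbiased. A bit of mean $\theta$ has divergence at most $\theta^2$ from uniform, so by convexity $N_X$ has divergence at most $b$ from uniform.

Mix $N$ into the clean distribution with the weight $q$ that solves $(1-q)c+q\,\mathbb E_N[x_iy]=0$. Uncorrelated binary variables are independent, so the mixture is blinding. By convexity it is a $(q,b)$-corruption, and
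$$q=O\Big(\frac1m\sqrt{\frac k{1+b}}\Big)=O\Big(\sqrt{\frac{\gamma\log(1/\gamma)}{1+b}}\Big).$$
Apply Lemma 4.1. ∎

The SQ part of Theorem 1.2 is proved in Appendix B.

### 4.2 General targets

For $x\in\{\pm1\}^k$, set $x_0=x_{k+1}=1$ and count sign changes:
$$e_j=\mathbb 1[x_j\ne x_{j+1}],\qquad S(x)=\sum_{j=0}^ke_j.$$

**Lemma 4.3** (Counting sign changes is weakly learnable). *For every $\theta$, the function $g=\mathbb 1[S\ge\theta]$ satisfies the weak learning assumption with advantage $1/(10\sqrt{k+1})$.*

*Proof.* Fix a subcube on which $g$ is nonconstant. Its free features form maximal intervals $J$, each with a fixed bit on both sides. The interval $J$ touches $n_J=|J|+1$ of the indicators $e_j$. These are uniform subject to a prescribed parity, and different intervals are independent. Let $S_J$ be their sum, which has mean $n_J/2$.

If $n_J=2$ and the parity is odd, then $S_J$ is constant, and we discard $J$. If $n_J=2$ and the parity is even, then ${\rm Var}[S_J]=1$. If $n_J\ge3$, the indicators are pairwise independent and ${\rm Var}[S_J]=n_J/4$. So every remaining interval has ${\rm Var}[S_J]\ge n_J/4$.

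Conditioning on parity at most doubles the fourth moment of a binomial about $n_J/2$. Thus
$$\mathbb E[(S_J-n_J/2)^4]\le6(n_J/4)^2\le6\,{\rm Var}[S_J]^2.$$
Let $n\le k+1$ be the sum of $n_J$ over the remaining intervals, and let $X=S-\mathbb E[S]$. By independence, $\mathbb E[X^2]\ge n/4$ and $\mathbb E[X^4]\le6\,\mathbb E[X^2]^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{\mathbb E[X^2]^{3/2}}{\mathbb E[X^4]^{1/2}}\ge\sqrt{n/24}.$$

We claim that $\mathbb E[X\mid g=1]-\mathbb E[X\mid g=0]\ge\frac12\mathbb E|X|$. If $\theta>\mathbb E[S]$, then $\mathbb E[X\mid g=1]\ge\mathbb E[X\mid X>0]\ge\frac12\mathbb E|X|$, while $\mathbb E[X\mid g=0]\le0$. The case $\theta\le\mathbb E[S]$ is symmetric. Hence
$${\rm Cov}[g,S]={\rm Var}[g]\big(\mathbb E[X\mid g=1]-\mathbb E[X\mid g=0]\big)\ge\frac{\sqrt n}{10}{\rm Var}[g].$$

Let $e_J$ be the leftmost indicator touching $J$. The indicators touching $J$ are exchangeable, and $g$ depends on them only through their sum. So ${\rm Cov}[g,S]=\sum_Jn_J{\rm Cov}[g,e_J]$, and some $J$ has
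$${\rm Cov}[g,e_J]\ge\frac{{\rm Var}[g]}{10\sqrt n}.$$
Finally, $e_J$ compares a free bit with a fixed bit, so on this subcube it is a test. ∎

**Theorem 4.4** (Formal version of Theorem 1.3). *For all small enough $\gamma$ and all $\varepsilon\le1/4$, the conclusion of Lemma 4.1 holds with $k=O(1/\gamma^2)$ and an $(O(\varepsilon\gamma),0)$-corruption.*

*Proof.* Let $k$ be the largest even integer with $10\sqrt{k+1}\le1/\gamma$, and let $g=\mathbb 1[S\ge k/2]$. The adversary ignores the two boundary terms and relabels by
$$g'=\mathbb 1[S'\ge k/2],\qquad S'=\sum_{j=1}^{k-1}e_j.$$
Since $g'(-x)=g'(x)$, this corruption is blinding.

We have $S'\sim{\rm Bin}(k-1,\frac12)$ and $0\le S-S'\le2$. So $\Pr[g'=1]=\frac12$, and $\Pr[g\ne g']\le2/\sqrt{k-1}=O(\gamma)$. In particular, $g$ takes each value with probability at least $1/4$. Lemmas 4.3 and 4.1 finish the proof. ∎

**Remark 4.5** (Independence is also needed). Present each example of Theorem 4.4 as $(x,-x)$. The available splits are unchanged. The support is now an antichain, so the target extends to a monotone function. Thus Theorem 1.1 fails without the product assumption.

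## 5 Proof of Theorem 1.4: Tolerating nasty noise by splitting on correlated features

> **DecorrelateDT$(R)$**
>
> 1. Start from a single leaf.
> 2. In each of $R$ rounds, do the following at every leaf $\ell$ with $\hat w(\ell)>0$.
>    - Let $h_0$ maximize $\Delta_{\hat D_\ell}(h_0)$.
>    - Let $h_1,h_2$ be tests on distinct features that maximize $|{\rm Cov}_{\hat D_\ell}[h_1,h_2]|$. Call this maximum $\rho_\ell$.
>    - Replace $\ell$ by the depth-three tree that evaluates $h_0,h_1,h_2$.
> 3. Label each leaf by its majority under $\hat D$.

**Theorem 5.1** (Formal version of Theorem 1.4). *Let $D$ be a $(\gamma,K)$-spread monotone instance, and let $d_{\rm TV}(D,\hat D)\le\eta$. There is a constant $C=C(\kappa)$ such that, for $R\ge C(K^2/\varepsilon^2+\eta^2K^4/\varepsilon^4)$, DecorrelateDT$(R)$ builds a tree $T$ of size at most $8^R$ with*
$${\rm error}_D[T]\le\varepsilon+O\Big(\eta\sqrt{\ln(1/\eta)/\gamma}\Big).$$

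Call a leaf *good* if $w(\ell)\ge\hat w(\ell)/4>0$ and $\eta_\ell\le1/4$. Leaves failing the first condition have total $\hat w$-weight at most $4\eta/3$. By (4), those failing the second have weight at most $8\eta$.

The next lemma replaces Lemma 3.5, and uses the same notation.

**Lemma 5.2** (Uncorrelated features hide little). *Let $B^2=2\ln(1/\eta)$. At a good leaf, $\Gamma_\ell^2\le2\eta_\ell A_\ell$, where*
$$A_\ell:=\int L^2\,d|P-Q|\le\frac{(4B^2+2)\eta_\ell+16\eta}\gamma+8K^2\rho_\ell.$$

*Proof.* The first claim is Cauchy–Schwarz. It implies
$$\mathbb E_Q[L]^2=(\mathbb E_Q[L]-\mathbb E_P[L])^2\le\Gamma_\ell^2\le A_\ell/2.$$
For $i\ne j$, expanding the scores in tests gives $|{\rm Cov}_Q[\sigma_i,\sigma_j]|\le4\rho_\ell$. Also ${\rm Var}_Q[\sigma_i]\le\mathbb E_Q[\sigma_i^2]\le\mathbb E_P[\sigma_i^2]+\eta_\ell$. The scores are independent and centered under $P$, so
$${\rm Var}_Q[L]\le\mathbb E_P[L^2]+\eta_\ell/\gamma+4K^2\rho_\ell.$$
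Let $A^-=\int L^2\,d(P-Q)_+$. The last two displays give
$$A_\ell=2A^-+\mathbb E_Q[L^2]-\mathbb E_P[L^2]\le2A^-+A_\ell/2+\eta_\ell/\gamma+4K^2\rho_\ell.$$

The measure $(P-Q)_+$ has mass $\eta_\ell$ and is at most $P$. By (5), $\Pr_P[Z^2>u]\le2e^{-u/2}$. Therefore
$$\gamma A^-\le B^2\eta_\ell+\int_{B^2}^\infty2e^{-u/2}\,du=B^2\eta_\ell+4\eta.$$
Substitute and rearrange. ∎

*Proof of Theorem 5.1.* We track two potentials, both nonincreasing and both in $[0,1]$. The first is the impurity. By (2) and concavity, each round lowers it by at least $2\kappa\,\mathbb E_\ell[\alpha_\ell^2]$.

The second is used only in the analysis:
$$\Phi=\sum_\ell\sqrt{w(\ell)\hat w(\ell)}.$$
Splitting $\ell$ multiplies its term by $\sum_c\sqrt{p(c)p'(c)}$, where $p$ and $p'$ are the laws of $(h_0,h_1,h_2)$ under $D_\ell$ and $\hat D_\ell$. The covariance of $h_1,h_2$ is zero under $p$ and has magnitude $\rho_\ell$ under $p'$. A covariance of two bits changes by at most three times the total variation distance, so $d_{\rm TV}(p,p')\ge\rho_\ell/3$. By (1), the term of a good leaf drops by at least $\hat w(\ell)\rho_\ell^2/36$.

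In some round the two drops total at most $2/R$. The tree at the start of that round satisfies
$$\mathbb E_\ell[\alpha_\ell]=O(R^{-1/2}),\qquad\mathbb E_\ell[\rho_\ell\mathbb 1_{\rm good}]=O(R^{-1/2}).$$
By Lemma 5.2, Cauchy–Schwarz, and (4),
$$\mathbb E_\ell[\Gamma_\ell\mathbb 1_{\rm good}]\le\sqrt{4\eta\,\mathbb E_\ell[A_\ell\mathbb 1_{\rm good}]}=O\Big(\frac{\eta B}{\sqrt\gamma}+\frac{K\sqrt\eta}{R^{1/4}}\Big).$$
Apply Lemma 3.4 at the good leaves, and charge the other leaves their full weight, which is at most $10\eta$. The error on $\hat D$ is then
$$O\Big(\frac{\eta B}{\sqrt\gamma}+\frac K{\sqrt R}+\frac{K\sqrt\eta}{R^{1/4}}\Big).$$
For large enough $C$, the last two terms contribute at most $\varepsilon$. Later rounds do not increase this error, and passing to $D$ adds at most $\eta$. ∎

## 6 Proof of Theorem 1.5: Learning monotone decision trees at a higher noise rate

**Theorem 6.1** (Formal version of Theorem 1.5). *Let $D$ be a monotone instance whose target is computed by a decision tree of depth $k$. Alternatively, let the features be uniform bits, let the tree have size $s$, and put $k=\log_2s$. Then error $\varepsilon+O(\eta\sqrt{k\ln(1/\eta)})$ is achieved:*

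1. *by TopDownDT at size $\exp(O(k^2/\varepsilon^2))$, under label noise of rate $\eta$;*
2. *by DecorrelateDT at size $\exp(O(k^3/\varepsilon^2))$, under nasty noise of rate $\eta\le\varepsilon/\sqrt k$.*

*Proof.* Restrict the tree to a box and remove redundant tests. Its expected depth is at most $k$. In the uniform case, this holds because the expected depth equals the entropy of the leaf reached.

The vector $\delta$ of Fact 2.2 thus has $\|\delta\|_2^2\le\|\delta\|_1\le k$ and $\sum_i\delta_i{\rm Inf}_i(f)\ge{\rm Var}[f]$. So $D$ is $(1/k,k)$-spread, and Theorems 3.3 and 5.1 apply. ∎

With binary features, each algorithm computes $O(d^2)$ expectations per node, which gives the running times in Theorem 1.5. Theorem B.1 shows that the exponent of $\log s$ in the noise rate is optimal for SQ algorithms.

**Remark 6.2.** Theorem 5.2 of BLMT states the advantage $1/\log s$ for every product distribution, but this requires a bound on the bias. The OR of $s-1$ bits, each true with probability $1/s$, has constant variance and influences $O(1/s)$. For this reason we use depth when the product distribution is arbitrary.

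## 7 Conclusion

The $\varepsilon\gamma$ threshold for impurity-based algorithms has two separate causes. A general target can concentrate its signal on very few features, where label noise is enough to hide it. A monotone target under a product distribution must spread its signal. Hiding it at rates well below $\varepsilon\sqrt\gamma$ then requires outliers, which a tree can isolate.

Two quantitative questions remain open. We do not know whether the size in Theorem 1.1 can be reduced to $\exp(O(1/\gamma^2\varepsilon^2))$, as it can in the setting of Theorem 6.1. We also do not know whether the bound on $\sum_i{\rm Inf}_i(f)^2$ can be improved by a factor of $\log(1/\gamma)$, which would match Tribes.

## A Other related work

**Learning decision trees with noise.** Polynomial regression and related methods tolerate constant noise rates under the uniform distribution, but take time $d^{O(\log s)}$ (Kalai et al., 2008; Blanc et al., 2021a). Klivans et al. (2026) obtain optimal error under contamination, given low-degree approximations or an empirical risk minimization oracle. The agnostic guarantee of Blanc et al. (2020) is polynomial in $d$, but requires the observed labels themselves to be monotone. Our corrupted labels are arbitrary. O'Donnell and Servedio (2007) and Soltani Moakhar et al. (2026) give guarantees for noiseless targets.

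**Origins of the techniques.** The square-root potential in Lemma 3.2 and the harmonic sum in Theorem 3.3 come from Kearns and Mansour (1996). Averaging the noise over leaves follows BLMT. Trees that test only influential features are central to Blanc et al. (2021b). The case $b=0$ of Lemma 3.5 is the usual proof of the level-1 inequality (O'Donnell, 2014, Section 5.4).

Controlling corrupted means through second moments is a basic idea of robust statistics (Diakonikolas et al., 2016), applied to feature–label correlations by Diakonikolas et al. (2018). Conditioning until pairs are nearly independent is correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). In a different setting, Diakonikolas et al. (2026) build a tree from both a weak learner and a finder of moment discrepancies.

## B A statistical query lower bound

The argument here is that of Dachman-Soled et al. (2015), with the parameters we need. A statistical query of tolerance $\tau$ returns the expectation of a $[0,1]$-valued function of $(x,y)$ to within $\pm\tau$.

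**Theorem B.1** (Formal version of the second part of Theorem 1.2). *Fix an integer $r\ge1$ and a small enough $\gamma$. Consider an algorithm making $M$ statistical queries of tolerance $\tau$, where $M/\tau^2=O_\gamma(d^r)$. There is a monotone instance on uniform bits satisfying the $\gamma$-weak learning assumption, with label noise of rate $O_r(\sqrt{\gamma\log^r(1/\gamma)})$, on which valid answers make the algorithm's error at least $1/5$ with probability $1-o_d(1)$.*

*The target has a decision tree of size at most $s$, for an $s$ such that the noise rate is $(\log\log s)^{O(r)}/\sqrt{\log s}$.*

*Proof.* Let $g$ be the Tribes function of Theorem 4.2. Let $g_r$ be the part of its Fourier expansion in degrees $1$ through $r$. A coefficient whose set meets $j\ge1$ of the ANDs has magnitude at most $m^{-j}$. There are at most $m^j(j\omega)^r$ such sets of size at most $r$. Hence $\|g_r\|_2^2\le2(r\omega)^r/m$.

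Every polynomial $p$ of degree at most $r$ satisfies $\|p\|_2\le e^r\|p\|_1$ (O'Donnell, 2014, Theorem 9.22). By Hahn–Banach, there is therefore a function $v$ with $\|v\|_\infty\le e^r\|g_r\|_2$ whose part of degree at most $r$ is $g_r$. Put
$$q=2e^r\|g_r\|_2<1,\qquad\psi=(1-q)(g-v)+q/2.$$
Then $\psi$ takes values in $[0,1]$, satisfies $|\psi-g|\le q$, and has no Fourier coefficients in degrees $1$ through $r$. Labels with conditional mean $\psi$ are a label corruption of rate at most $q$. This rate has both stated forms, with $s=2^k$.

Place $g$ and $\psi$ on a uniformly random tuple $J$ of $k$ distinct features. Answer every query as if the label were independent of $x$ with mean $\mathbb E[\psi]$. Write a query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. The squared error of its answer is
$${\rm Cov}[\phi_1,\psi_J]^2\le\sum_{U\subseteq J,\ |U|>r}\hat\phi_1(U)^2,$$
whose mean over $J$ is at most $(k/d)^{r+1}$. So all answers are valid except with probability $M\tau^{-2}(k/d)^{r+1}=o_d(1)$.

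The hypothesis $T$ produced from these answers is independent of $J$. The same calculation gives $\mathbb E_J[{\rm Cov}[T,g_J]^2]\le k/d$. Its error is at least $\frac14-2\,{\rm Cov}[T,g_J]$, which is at least $1/5$ with probability $1-o_d(1)$. Averaging fixes a suitable $J$. ∎
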